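# Self-Correcting Stochastic Approximation for Composite Optimization in Euclidean $\mathbb R^n$: the Statistical Rate, up to Logarithms, after $n^{5/3}$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many stochastic subgradients are needed to solve convex stochastic composite optimization (SCO) problems in $\mathbb R^n$ with the Euclidean norm. The noise is unbiased, has variance at most $\sigma^2$, and is otherwise arbitrary. Let $S$ denote the statistical term, which is $\sigma^2R^2/\epsilon^2$ on a set of diameter $R$ and $\sigma^2/(\mu\epsilon)$ for a $\mu$-strongly convex objective. We present a stochastic approximation (SA) algorithm that, given bounds on the problem parameters, finds an $\epsilon$-optimal point with high probability in
$$\tilde{\mathcal O}\big(S+nS^{2/5}+n\big)$$
oracle calls. The size of the subgradients, the initial gap and the confidence level enter only through logarithms. The best earlier bound of this kind that we know of in the literature is $\tilde{\mathcal O}(nS+n)$. The new bound is optimal up to logarithmic factors whenever $S\ge n^{5/3}$. We count oracle calls only, and we do not claim that the exponent $2/5$ is optimal.

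**Keywords:** stochastic approximation, cutting planes, strong convexity, oracle complexity, variable metric, domain shrinking

## 1 Introduction

We consider the SCO problem
$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\},\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and convex, $\mathcal X$ is a known convex function, and $f$ is a convex function accessed through a stochastic oracle ($\mathcal{SO}$). We add a fixed subgradient of $\mathcal X$ at the query point to each answer. A call at $x\in X$ then returns a vector $G(x,\xi)$, with a fresh independent sample $\xi$, whose mean $g(x)$ satisfies
$$\Psi(z)\ge\Psi(x)+\langle g(x),z-x\rangle,\qquad\forall z\in X.$$
Function values are not used. Our only assumption on the noise is the following.

**A1:** $\mathbb E\|G(x,\xi)-g(x)\|^2\le\sigma^2$ for every $x\in X$.

The noise may be heavy-tailed. It may also be concentrated on a few directions that change with $x$. An *$(\epsilon,\Lambda)$-solution* is a random point $\bar x\in X$ with $\mathrm{Prob}\{\Psi(\bar x)-\Psi^*>\epsilon\}\le\Lambda$.

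Building on Lan [8], Ghadimi and Lan [5] treated functions for which every subgradient $f'(x)$ satisfies
$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|.\tag{1.2}$$
Given a bound $\mathcal V_0$ on the initial gap, their multi-stage accelerated SA method reaches expected error $\epsilon$ within
$$\mathcal O(1)\left(\sqrt{\frac L\mu}\,\max\Big\{1,\log\frac{\mathcal V_0}{\epsilon}\Big\}+\frac{M^2}{\mu\epsilon}+S\right),\qquad S:=\frac{\sigma^2}{\mu\epsilon},\tag{1.3}$$
calls. The terms of (1.3) are necessary for different reasons. The statistical term $S$ is unavoidable already for $n=1$ [1, 10]. The terms in $L$ and $M$ are unavoidable only when $n$ is large, because without noise a cutting-plane method needs just $\tilde{\mathcal O}(n)$ calls [10, 15]. The same holds for general convex problems on a set of diameter $R$, with $S:=\sigma^2R^2/\epsilon^2$.

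It is therefore natural to ask whether the polynomial dependence on $L$ and $M$ can be removed in finite dimension while the optimal statistical term is kept. Stochastic cutting-plane methods [6, 13, 16] remove this dependence by estimating each cut from about $S$ samples. This approach yields
$$\tilde{\mathcal O}(nS+n),\tag{1.4}$$
see [9, Corollary 4]. Marsden, O'Carroll, Sidford and Zhang [9] obtained $\tilde{\mathcal O}(S+n)$ when every one-dimensional marginal of the noise has size about $\sigma/\sqrt n$. They asked whether the same bound holds under A1 alone [9, Open Problem 1].

We make two contributions. First, suppose that $X$ has diameter at most $R$ and that $\|g(x)\|\le\Gamma$ on $X$, where $\sigma$, $R$ and $\Gamma$ are known. Theorem 8 shows that an $(\epsilon,\Lambda)$-solution can be found in
$$\tilde{\mathcal O}\big(S+nS^{2/5}+n\big)\tag{1.5}$$
calls, with $\Gamma$ and $1/\Lambda$ appearing only in logarithms. This answers the question of [9] affirmatively in the range $S\ge n^{5/3}$, where it improves (1.4) by a factor of $n$. At $S=n$ it replaces $n^2$ by $n^{7/5}$.

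Second, we combine the method with the domain shrinking of [5]. Theorem 9 gives (1.5) for strongly convex problems, with $S=\sigma^2/(\mu\epsilon)$, provided that $\mu$ and $\mathcal V_0$ are also known. Hence, once $\epsilon\le\sigma^2/(\mu n^{5/3})$, ill-conditioning and nonsmoothness cost only logarithmic factors.

The method stores subgradient estimates and uses them to define the metric of an SA scheme. These estimates are too inaccurate to serve as cuts on the whole of $X$. We therefore work in short local passes. After each pass we re-measure the one linear combination of stored vectors on which that pass relied. The discrepancy is used both to correct the step and to remove the corresponding component of the error from the memory. A large discrepancy reduces the remaining error substantially, so it cannot occur often.

Several ingredients come from earlier work.

- Adding and dropping cuts under a log-determinant potential goes back to Vaidya [15] and to Atkinson and Vaidya [2]. The random selection of cuts is related to online row sampling [4].
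- The inner iteration is a form of dual averaging [11]. The outer step follows the hybrid proximal extragradient idea [14].
- The memory correction is a damped, noisy adjoint Broyden update [3, 12]. Learning a matrix online within a proximal extragradient method is due to Jiang, Jin and Mokhtari [7].
- Selection among candidate solutions by bisection is used in [9, 13].

Section 2 presents and analyzes the algorithm for a normalized problem. Section 3 derives the complexity bounds, and Section 4 records their limitations.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, $\|v\|_{H^{-1}}^2:=v^TH^{-1}v$, and $\Pi_X$ is the projection onto $X$.
- Logarithms have base 2. $\mathcal O(1)$ is an absolute constant, and $\tilde{\mathcal O}$ hides logarithmic factors that are made explicit in Section 3.
- $x^*$ is a fixed minimizer of (1.1), and $\Delta(x):=\Psi(x)-\Psi^*$.

## 2 A self-correcting SA algorithm for SCO

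Throughout this section we assume A1 and
$$\operatorname{diam}X\le1,\qquad\|g(x)\|\le\Gamma\quad\forall x\in X.\tag{2.1}$$
The goal is to reach an error of logarithmic size. Arbitrary accuracy will follow by rescaling.

### 2.1 The algorithm

Given integers $J\ge1$ and $\ell\ge2^{14}$, set
$$\begin{aligned}&N=24\ell^5(n+J^3),\qquad P=J\ell,\qquad\theta=128J\ell^5,\qquad T=16N\theta,\\&Q=PT,\qquad m=8Q/N,\qquad\Theta=\ell^2T,\qquad r=\sqrt{\Theta/Q}.\end{aligned}\tag{2.2}$$
The algorithm makes at most $P$ passes of at most $T$ iterations each. It creates at most $N$ cuts, each estimated from $m$ samples. We require
$$\sigma^2\le J^5,\qquad2^\ell\ge15Q^2(1+\Gamma^2).\tag{2.3}$$
Note that $m=128P\theta=2^{14}J^2\ell^6$ and $Q=2^{11}NJ^2\ell^6$. Substitution gives
$$\theta^2=m\ell^4,\qquad N\ge8\ell^4(n+P+1),\qquad PN\le Q,\qquad\sigma^2\le Q/\ell^5,\tag{2.4}$$
and
$$\mathcal M_0:=\frac{N\sigma^2}m+P\sigma^2\le\frac{2PQ}{\ell^5}\le NQ.\tag{2.5}$$

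The *memory* is a list of *cuts*. Cut $i$ consists of a point $z_i\in X$, a level $k_i\in\{1,\dots,\ell\}$, a weight $0<w_i\le2^{k_i-\ell}$, and an estimate $a_i$ of $w_ig(z_i)$. Of these, only $a_i$ is ever modified.

**A pass**

**Input:** a level $k$, a center $o\in X$, an anchor $y\in X$, and the memory.

0) Set $\tau=2^{k-\ell}$ and $t=1$. Let $I$ be the set of stored cuts with $k_i\ge k$. For $i\in I$, set $\kappa_i=2^{k-k_i}$ and $y_i=y$, and declare $i$ *free*.

1) Compute the saddle point $(x_t,c_t)$ of
$$\Phi_t(x,c):=\sum_{s<t}\langle F_s,x-x_s\rangle+\sum_{i\in I}c_i\kappa_i\langle a_i,x-y_i\rangle-\frac12\|c\|^2+\frac Q2\|x-o\|^2.\tag{2.6}$$
The minimum is over $x\in X$. The maximum is over those $c\in\mathbb R^I$ with $\|c\|_\infty\le\theta$ and $\|c\|^2\le4\Theta$ whose frozen coordinates take their frozen values.

   *Freeze* every free $i$ with $|c_{t,i}|\ge\theta/2$ at the value $c_{t,i}$. If $t=T+1$ or $\|c_t\|^2+Q\|x_t-o\|^2\ge\Theta$, go to step 4.

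2) Let $I_t$ be the set of free cuts, and let $H_t=Q\,\mathrm{Id}+\sum_{i\in I_t}\kappa_i^2a_ia_i^T$. Call the $\mathcal{SO}$ twice at $x_t$, obtaining $G_t'$ and $G_t$. Set
$$\beta_t=\frac1{\max\{1,\ \tau\|G'_t\|_{H_t^{-1}}\}},\qquad\alpha_t=\tau\beta_t.$$
Draw $j$ uniformly from $I_t$ and call the $\mathcal{SO}$ at $z_j$, obtaining $G_t''$. Set
$$F_t=\alpha_tG_t-\frac{\beta_t}{4N}\Big[\sum_{i\in I_t}\kappa_ia_i+|I_t|\,\kappa_j(w_jG_t''-a_j)\Big].\tag{2.7}$$
If $I_t$ is empty, the bracket is zero.

3) If fewer than $N$ cuts have been created so far, do the following with probability $1/m$. Average $m$ fresh calls at $x_t$ to obtain $\bar G_t$. Store the new cut $(z_i,k_i,w_i,a_i)=(x_t,k,\alpha_t,\alpha_t\bar G_t)$, and add it to $I$ as a free cut with $\kappa_i=1$ and $y_i=x_t$.

   In all cases, set $t\leftarrow t+1$ and go to step 1.

4) Let $(\hat x,c)=(x_t,c_t)$ and $\mathcal D=\|c\|^2+Q\|\hat x-o\|^2$. With one fresh call for each $i\in I$, compute
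$$\hat u=\sum_{i\in I}c_i\kappa_i\big(a_i-w_iG(z_i,\xi_i)\big),\qquad o^+=\Pi_X\Big(o-\frac{Q(o-\hat x)-\hat u}{8Q}\Big).\tag{2.8}$$
Correct the memory by
$$a_i\leftarrow a_i-\frac{c_i\kappa_i}{4\Theta}\,\hat u,\qquad i\in I,\tag{2.9}$$
and delete the frozen cuts. The pass is *successful* if
$$\mathcal D<\Theta,\qquad\|o^+-o\|\le r,\qquad\sum_t\beta_t\ge T/2.\tag{2.10}$$
In that case set $y^+=\sum_t\beta_tx_t/\sum_t\beta_t$.

An *iteration* is one execution of steps 2 and 3. Sums over $t$ run over the iterations of a pass.

**The self-correcting SA algorithm**

0) Choose $o\in X$ and start with an empty memory.

1) Perform the following *sweep* $J$ times. Set $y=o$, and for $k=1,\dots,\ell$:

   1.a) Run a pass with input $(k,o,y)$, and set $o\leftarrow o^+$.

   1.b) If the pass is successful, set $y\leftarrow y^+$. Otherwise end the sweep.

2) Output the average $\bar x$ of the points $x_t$ of all iterations, with weights $\alpha_t$.

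Steps 2, 3 and 4 use at most $3Q$, $Nm=8Q$ and $PN\le Q$ calls, respectively. The algorithm therefore makes at most $12Q$ calls.

We add three comments on the design. First, when the constraints on $c$ are inactive, (2.6) is dual averaging in the metric $H_t$. Second, each pass translates the old cuts so that they pass through the nearby anchor $y$. This is harmless if the true cuts are nearly tight at $y$, and the bracket in (2.7) pushes the iterates towards such points. Third, the levels supply good anchors. At level 1 the weights are so small that any anchor will do, and each successful pass prepares the anchor for the next level.

### 2.2 A bound on the weighted error

For each cut define
$$e_i:=a_i-w_ig(z_i),\qquad h_i(x):=w_i\langle g(z_i),x-z_i\rangle.$$
Convexity gives $h_i(x)\le w_i\Delta(x)$. Moreover, $\kappa_iw_i\le\tau\le1$ for every cut used in a pass. Hence
$$h_i(x^*)\le0,\qquad\kappa_ih_i(x)\le\tau\Delta(x)\quad\forall x\in X.\tag{2.11}$$
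Let $\mathcal M$ be the current value of $\sum_i\|e_i\|^2$ over the memory. For a pass, let
$$u:=\sum_{i\in I}c_i\kappa_ie_i,$$
evaluated just before (2.9). Conditionally on everything that precedes step 4,
$$\mathbb E\hat u=u,\qquad\mathbb E\|\hat u-u\|^2\le\|c\|^2\sigma^2\le4\Theta\sigma^2.\tag{2.12}$$

We write $\sum_{\rm pass}$ for a sum over all passes, and $\sum_{\rm new}$ for a sum over the cuts created in one pass. When taking expectations, we index the steps by sweep, level and iteration number. A step that is skipped changes nothing and contributes zero. All sums then have a deterministic number of terms.

The first lemma expresses the self-correcting property.

**Lemma 1** *Before and after any fixed step, $\mathbb E\mathcal M\le\mathcal M_0$. Moreover,*
$$\mathbb E\sum_{\rm pass}\sum_{\rm new}\|e_i\|^2\le\mathcal M_0,\qquad\mathbb E\sum_{\rm pass}\|u\|^2\le4\Theta\mathcal M_0,\qquad\mathbb E\sum_{\rm pass}\|\hat u\|^2\le8\Theta\mathcal M_0,$$
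*where the errors in the first sum are taken at creation.*

*Proof.* An iteration creates a cut with probability at most $1/m$, and the error of a new cut has second moment at most $\sigma^2/m$. So all creations together add at most $Q\sigma^2/m^2\le N\sigma^2/m$ to $\mathbb E\mathcal M$. Deletions do not increase $\mathcal M$.

Since $\sum_ic_i^2\kappa_i^2\le4\Theta$, the update (2.9) increases $\mathcal M$ by at most
$$-\frac{\langle u,\hat u\rangle}{2\Theta}+\frac{\|\hat u\|^2}{4\Theta}=\frac{\|\hat u-u\|^2-\|u\|^2}{4\Theta}.$$
By (2.12), the conditional expectation of this quantity is at most $\sigma^2-\|u\|^2/(4\Theta)$. Summing the increments and using $\mathcal M\ge0$ proves every claim but the last. The last follows from the bound on $\sum_{\rm pass}\|u\|^2$, (2.12) and $P\sigma^2\le\mathcal M_0$. ∎

Let $V:=\Phi_t(\hat x,c)$ be the final saddle value of a pass.

**Lemma 2** *We have $\mathbb E\sum_{\rm pass}(-V)\le3Q$.*

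*Proof.* Write $V_t=\Phi_t(x_t,c_t)$. The choice $c=0$ shows that $V_1\ge0$.

Consider iteration $t$, and let $B$ be the matrix with rows $\kappa_ia_i^T$, $i\in I_t$. We have $\|c_t\|^2<\Theta$, and $|c_{t,i}|<\theta/2$ for $i\in I_t$. So the constraints on the free coordinates are inactive, and
$$c_{t,i}=\kappa_i\langle a_i,x_t-y_i\rangle,\qquad i\in I_t.\tag{2.13}$$
Let $d$ be supported on $I_t$ with $\|d\|\le2$. Then $c_t+d$, extended by zero to a newly created cut, is feasible for $\Phi_{t+1}$. By (2.13) and the strong convexity of $\Phi_t(\cdot,c_t)$, every $x\in X$ satisfies
$$\Phi_{t+1}(x,c_t+d)\ge V_t+\frac Q2\|x-x_t\|^2+\langle F_t+B^Td,x-x_t\rangle-\frac12\|d\|^2.$$
Minimizing over $x$, we obtain
$$V_t-V_{t+1}\le\frac12\|d\|^2+\frac1{2Q}\|F_t+B^Td\|^2.\tag{2.14}$$

Put $v=\alpha_tG_t'$. Since $H_t=Q\,\mathrm{Id}+B^TB$,
$$\|BH_t^{-1}v\|^2+Q\|H_t^{-1}v\|^2=\|v\|^2_{H_t^{-1}}\le1.$$
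Choose $d=-BH_t^{-1}v+\frac{\beta_t}{4N}\mathbf 1$, where $\mathbf 1$ is the all-ones vector on $I_t$. Then $\|d\|\le5/4$, and
$$F_t+B^Td=QH_t^{-1}v+\alpha_t(G_t-G_t')-\frac{\beta_t|I_t|}{4N}\kappa_j(w_jG_t''-a_j).$$
Given the past, the three terms have second moments at most $Q$, $2\sigma^2$ and $(\sigma^2+\mathcal M/N)/16$. By (2.14), Lemma 1, (2.4) and (2.5),
$$\mathbb E[V_t-V_{t+1}]\le\frac{25}{32}+\frac3{2Q}\Big(Q+3\sigma^2+\frac{\mathcal M_0}{16N}\Big)\le3.$$
There are at most $Q$ iterations. ∎

The next lemma is a deterministic inequality for a single pass. Define
$$Y:=\sum_{i\in I}\kappa_i|h_i(y_i)|,\qquad Z:=\sum_{\text{all cuts ever created}}|h_i(x^*)|.$$
Cuts created during a pass contribute nothing to its $Y$, since $h_i(z_i)=0$.

**Lemma 3** *Every pass satisfies*
$$\begin{aligned}\sum_t\langle F_t,x_t-x^*\rangle+\frac{\mathcal D}4\le{}&-V+\theta(Y+Z)+4Q\big(\|o-x^*\|^2-\|o^+-x^*\|^2\big)+\langle\hat u-u,o-x^*\rangle\\&+T+\frac{\ell^2\|u\|^2}Q+\frac{\|\hat u\|^2}{8Q}+\frac{9\Theta}Q\sum_{\rm new}\|e_i\|^2.\end{aligned}\tag{2.15}$$

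*Proof.* At the final saddle point we have $\Phi_t(x^*,c)\ge V+\frac Q2\|x^*-\hat x\|^2$. This rearranges to
$$\sum_t\langle F_t,x_t-x^*\rangle+\frac{\mathcal D}2\le-V+\sum_{i\in I}c_i\kappa_i\langle a_i,x^*-y_i\rangle+Q\langle o-\hat x,o-x^*\rangle.\tag{2.16}$$
Now $\langle a_i,x^*-y_i\rangle=h_i(x^*)-h_i(y_i)+\langle e_i,x^*-y_i\rangle$ and $|c_i|\le\theta$. So the sum over $I$ in (2.16) is at most
$$\theta(Y+Z)-\langle u,o-x^*\rangle+\langle u,o-y\rangle+\sum_{\rm new}c_i\langle e_i,y-z_i\rangle.\tag{2.17}$$

The stopping rule in step 1 gives $\|x_t-o\|<r$ at every iteration. At level 1 we have $y=o$. At a higher level, both $y$ and $o$ lie within distance $r$ of the previous center, because the previous pass was successful. Thus $\|o-y\|\le2r$, and $\|y-z_i\|\le3r$ for each new cut. It follows that
$$\langle u,o-y\rangle\le T+\frac{r^2\|u\|^2}T,\qquad\sum_{\rm new}c_i\langle e_i,y-z_i\rangle\le\frac{\|c\|^2}4+9r^2\sum_{\rm new}\|e_i\|^2.\tag{2.18}$$

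Finally, let $\phi=Q(o-\hat x)-\hat u$. The projection in (2.8) is nonexpansive, so
$$\langle\phi,o-x^*\rangle\le4Q\big(\|o-x^*\|^2-\|o^+-x^*\|^2\big)+\frac{\|\phi\|^2}{16Q}.\tag{2.19}$$
The last term is at most $\frac Q8\|\hat x-o\|^2+\frac1{8Q}\|\hat u\|^2$. We obtain (2.15) by combining (2.16)–(2.19), using $r^2=\Theta/Q=\ell^2T/Q$ and $\frac14\|c\|^2+\frac Q8\|\hat x-o\|^2\le\mathcal D/4$. ∎

We can now bound the total weighted error. Set
$$\rho_t:=\alpha_t\langle g(x_t),x_t-x^*\rangle\ge\alpha_t\Delta(x_t),\qquad\mathcal R:=\sum_{\rm pass}\sum_t\rho_t.$$
Note that $0\le\mathcal R\le Q\Gamma$.

**Proposition 4** *Under A1, (2.1) and (2.3), we have $\mathbb E\mathcal R+\mathbb E\sum_{\rm pass}\mathcal D\le40Q$.*

*Proof.* Condition on the past and on $G'_t$. By (2.7), the mean of $\langle F_t,x_t-x^*\rangle$ is
$$\rho_t-\frac{\beta_t}{4N}\sum_{i\in I_t}\kappa_i\big(h_i(x_t)-h_i(x^*)\big).$$
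By (2.11), $-\kappa_ih_i(x_t)\ge\kappa_i|h_i(x_t)|-2\tau\Delta(x_t)$. Since $|I_t|\le N$, this mean is at least
$$\frac{\rho_t}2+\frac{\beta_t}{4N}\sum_{i\in I_t}\kappa_i|h_i(x_t)|-\frac Z{4N}.$$
For each pass put $U:=\frac1{4N}\sum_t\beta_t\sum_{i\in I_t}\kappa_i|h_i(x_t)|$. Summing over all iterations gives
$$\mathbb E\sum_{\rm pass}\sum_t\langle F_t,x_t-x^*\rangle\ge\frac12\mathbb E\mathcal R+\mathbb E\sum_{\rm pass}U-\frac Q{4N}\mathbb EZ.\tag{2.20}$$

Next we bound $Y$. At level 1, (2.1) and (2.3) give $Y\le N2^{1-\ell}\Gamma\le N$, so $\theta Y\le T$.

A pass at level $k>1$ directly follows a successful pass at level $k-1$. Denote the value of $U$ in that earlier pass by $U^-$. Consider a cut that is in use at the start of the level-$k$ pass. It was not created in the earlier pass, since $k_i\ge k$. It was not frozen there either, since it has not been deleted. So it was free throughout the earlier pass, where its factor $\kappa_i$ was half the present one. The convexity of $|h_i|$, the definition of $y^+$ and (2.10) therefore give
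$$Y\le2\cdot\frac{4NU^-}{T/2}=\frac{U^-}\theta.$$
Together, the two cases yield
$$\sum_{\rm pass}\theta Y\le Q+\sum_{\rm pass}U.\tag{2.21}$$

A cut created at iteration $t$ has $|h_i(x^*)|=\rho_t$. Hence $\mathbb EZ\le\mathbb E\mathcal R/m$, and
$$\Big(\frac Q{4N}+P\theta\Big)\mathbb EZ\le\Big(\frac1{32}+\frac1{128}\Big)\mathbb E\mathcal R\le\frac14\mathbb E\mathcal R.\tag{2.22}$$

Now sum (2.15) over the passes and take expectations. The terms $-V$ contribute at most $3Q$, by Lemma 2. The squared distances telescope to at most $4Q$. The inner products with $\hat u-u$ have mean zero, and the terms $T$ sum to at most $Q$. By Lemma 1 and (2.5), the last three terms contribute at most
$$(4\ell^2+10)\frac{\Theta\mathcal M_0}Q\le5\ell^4T\cdot\frac{2P}{\ell^5}\le Q.$$
Using (2.20)–(2.22), we conclude that $\frac14\mathbb E\mathcal R+\frac14\mathbb E\sum_{\rm pass}\mathcal D\le10Q$. ∎

### 2.3 Convergence of the algorithm

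Proposition 4 is useful only if the total weight $\sum\alpha_t$ is large. Call an iteration *clipped* if $\beta_t<1$. Let $n_c$ be the number of clipped iterations that begin while fewer than $N$ cuts have been created.

**Lemma 5** *We have $\mathbb En_c\le323\,Q/\ell^2$.*

*Proof.* For the analysis, imagine that $\bar G_t$ is drawn at every iteration, independently of the decision in step 3. In a clipped iteration $\|\alpha_tG'_t\|_{H_t^{-1}}=1$. Since $H_t\succeq Q\,\mathrm{Id}$, this implies
$$1\le2\min\big\{1,\|\alpha_t\bar G_t\|^2_{H_t^{-1}}\big\}+\frac2Q\|\bar G_t-G_t'\|^2.$$
We have $\min\{1,s\}\le\log(1+s)$ for $s\ge0$. Therefore
$$\mathbb En_c\le2m\,\mathbb EW+4\sigma^2,\qquad W:=\sum\log\big(1+\|\alpha_t\bar G_t\|^2_{H_t^{-1}}\big),\tag{2.23}$$
where the sum runs over the iterations that create a cut.

For each level $k$, we follow through the whole run the matrix
$$H^{(k)}:=Q\,\mathrm{Id}+\sum4^{k-k_i}a_ia_i^T,$$
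where the sum is over the stored cuts with $k_i\ge k$ that are not frozen. During a pass at level $k$ we have $H_t=H^{(k)}$. Let $\chi Q$ be the largest eigenvalue that any of these matrices ever attains.

A creation at level $k$ increases $\log\det H^{(k)}$ by the corresponding term of $W$. No creation decreases any of the determinants.

Freezing cut $i$ leaves each quadratic form unchanged on $a_i^\perp$. The update (2.9) leaves each of them unchanged on $\hat u^\perp$. Let $H$ and $H'$ be the matrices before and after either operation, with eigenvalues in decreasing order. Cauchy's interlacing theorem gives $\lambda_p(H')\ge\lambda_{p+1}(H)$ for $p<n$. Also $\lambda_n(H')\ge Q\ge\lambda_1(H)/\chi$. So the operation decreases $\log\det$ by at most $\log\chi$.

The final value of each $\log\det H^{(k)}$ exceeds its initial value by at most $n\log\chi$. If $n_f\le N$ is the total number of frozen cuts, summing over the $\ell$ levels gives
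$$W\le\ell\,(n+P+n_f)\log\chi.\tag{2.24}$$
Each frozen cut contributes at least $\theta^2/4$ to the quantity $\mathcal D$ of its pass. Proposition 4 thus gives $\mathbb En_f\le160Q/\theta^2$.

It remains to control $\chi$. We have $\sum_i\|a_i\|^2\le2N\Gamma^2+2\mathcal M$. The maximum of $\mathcal M$ over the run is attained just before or just after one of the updates (2.9). By Lemma 1, its expectation is at most $2P\mathcal M_0\le2Q^2$. Hence $\mathbb E\chi\le5Q(1+\Gamma^2)$.

We now use $\log\chi\le\ell+2^{-\ell}\chi$ and $n+P+n_f\le3N$ in (2.24). By (2.3), $3N2^{-\ell}\,\mathbb E\chi\le1$, so
$$\mathbb EW\le\ell^2\big(n+P+1+160Q/\theta^2\big).$$
Substituting into (2.23) and applying (2.4) gives $\mathbb En_c\le(2+320+1)Q/\ell^2$. ∎

**Theorem 6** *Assume A1, (2.1) and (2.3). The self-correcting SA algorithm makes at most $12Q$ calls to the $\mathcal{SO}$, and*
$$\mathrm{Prob}\{\Psi(\bar x)-\Psi^*\le1280\,\ell\}\ge5/8.$$

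*Proof.* We count the unsuccessful passes according to the first condition of (2.10) that fails.

(i) At most $\sum_{\rm pass}\mathcal D/\Theta$ passes have $\mathcal D\ge\Theta$. By Proposition 4, this bound has mean at most $40J/\ell$.

(ii) Suppose $\mathcal D<\Theta$ and $\|o^+-o\|>r$. Then $\|o-\hat x\|<r$, and (2.8) forces $\|\hat u\|>Qr$. There are at most $\sum_{\rm pass}\|\hat u\|^2/(Q\Theta)$ such passes. By Lemma 1, this bound has mean at most $8\mathcal M_0/Q\le J/\ell$.

(iii) Any other unsuccessful pass has $T$ iterations, more than half of them clipped. If fewer than $N$ cuts are created in the whole run, there are at most $2n_c/T$ such passes. By Lemma 5, this bound has mean at most $646J/\ell$.

By Markov's inequality and $\ell\ge2^{14}$, the sum of the three bounds exceeds $J/2$ with probability at most $1/8$. The expected number of created cuts is at most $Q/m=N/8$, so it reaches $N$ with probability at most $1/8$. By Proposition 4, $\mathcal R>320Q$ with probability at most $1/8$.

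Outside these three events, at least $J/2$ sweeps end with a successful pass at level $\ell$, where $\alpha_t=\beta_t$. The total weight is then at least $JT/4$. By convexity,
$$\Delta(\bar x)\le\frac{\mathcal R}{JT/4}\le1280\,\ell.\qquad∎$$

The following informal calculation, which ignores logarithms, explains the choice (2.2). The memory error is about $N\sigma^2/m$. Because of the corrections, Proposition 4 tolerates an error of size $Q$ for each pass, and hence $PQ$ in total. Paying for the anchors requires $T\gtrsim N\theta$, while keeping deletions rare requires $\theta^2\gtrsim m$. Since $Q\approx Nm$, these conditions allow $P\approx\sqrt m$ passes. The admissible variance is then $\sigma^2\approx m^{5/2}$, that is, $m\approx(\sigma^2)^{2/5}$.

## 3 Complexity bounds for convex and strongly convex SCO

### 3.1 Convex problems on bounded sets

To raise the confidence level, we need to choose among several candidates without using function values.

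**Lemma 7** *Assume A1, $\operatorname{diam}X\le R$ and $\|g(x)\|\le\Gamma$ on $X$. Let $x,x'\in X$, $\eta>0$, $\delta\in(0,1)$ and $q=\lceil\log(2+\Gamma R/\eta)\rceil$. Using*
$$\mathcal O(1)\,(1+\sigma^2R^2/\eta^2)\,q\log(2q/\delta)$$
*calls, one can find $x''\in X$ such that $\Psi(x'')\le\min\{\Psi(x),\Psi(x')\}+\eta$ with probability at least $1-\delta$.*

*Proof.* The function $\varphi(s)=\Psi(x+s(x'-x))$ is convex and $\Gamma R$-Lipschitz on $[0,1]$. One call gives an unbiased estimate of a subgradient $\varphi'(s)$, with variance at most $\sigma^2R^2$. Take the median of $\mathcal O(1)\log(2q/\delta)$ averages, each of $1+\lceil16\sigma^2R^2/\eta^2\rceil$ calls. By the inequalities of Chebyshev and Hoeffding, it lies within $\eta/2$ of $\varphi'(s)$ with probability at least $1-\delta/q$.

Run at most $q$ bisection steps with these estimates, and suppose that all of them are accurate. If an estimate has absolute value at most $\eta/2$, then $|\varphi'(s)|\le\eta$. In that case $s$ is $\eta$-optimal and we stop. Otherwise the estimate has the correct sign, and we keep the half of the interval that contains a minimizer. After $q$ steps, every point of the remaining interval is $\eta$-optimal. ∎

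**Theorem 8** *Assume A1, $\operatorname{diam}X\le R$ and $\|g(x)\|\le\Gamma$ on $X$, with $\sigma$, $R$ and $\Gamma$ known. Let $\epsilon>0$, $\Lambda\in(0,1)$, and*
$$S=\frac{\sigma^2R^2}{\epsilon^2},\qquad\mathcal L=\log\Big(2+n+S+\frac{\Gamma R}\epsilon+\frac1\Lambda\Big).$$
*Then an $(\epsilon,\Lambda)$-solution of (1.1) can be found with at most*
$$\mathcal O(1)\,\mathcal L^{14}\big(S+nS^{2/5}+n\big)\tag{3.1}$$
*calls to the $\mathcal{SO}$.*

*Proof.* We apply Theorem 6 to the function $x\mapsto(2560\,\ell/\epsilon)\Psi(Rx)$ on $X/R$. Its variance bound is $\tilde\sigma^2=(2560\,\ell)^2S$, and its subgradient bound is $\tilde\Gamma=2560\,\ell\,\Gamma R/\epsilon$.

Take $J=\max\{1,\lceil\tilde\sigma^{2/5}\rceil\}$, so that the first condition in (2.3) holds. By (2.2),
$$Q=\mathcal O(1)\,\ell^{11}(nJ^2+J^5)\le\mathcal O(1)\,\ell^{13}\big(S+nS^{2/5}+n\big).$$
Thus $15Q^2(1+\tilde\Gamma^2)$ is bounded by a fixed polynomial in $\ell$, $n$, $S$ and $\Gamma R/\epsilon$. The second condition in (2.3) therefore holds for some integer $\ell$ with $2^{14}\le\ell\le\mathcal O(1)\mathcal L$. One run then has error at most $\epsilon/2$ with probability at least $5/8$.

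Make $b=\lceil\log(2/\Lambda)\rceil$ independent runs. With probability at least $1-\Lambda/2$, one of them has error at most $\epsilon/2$. Merge the outputs one at a time by Lemma 7, with $\eta=\epsilon/(2b)$ and $\delta=\Lambda/(2b)$. The result is an $(\epsilon,\Lambda)$-solution. The runs use at most $12bQ$ calls, and the merges use at most $\mathcal O(1)\mathcal L^5(1+S)$ calls. ∎

The error never exceeds $\Gamma R$. Hence the choice $\Lambda=\min\{1/2,\epsilon/(\Gamma R)\}$ also gives expected error at most $2\epsilon$ within the bound (3.1).

### 3.2 A shrinking multi-stage algorithm for strongly convex SCO

Suppose now that, for some $\mu>0$,
$$\Psi(x)-\Psi^*\ge\frac\mu2\|x-x^*\|^2,\qquad\forall x\in X.\tag{3.2}$$
This holds in particular under (1.2). The set $X$ may be unbounded. Let $p_0\in X$ satisfy $\Delta(p_0)\le\mathcal V_0$, and define
$$\mathcal V_k=2^{-k}\mathcal V_0,\qquad R_k=\sqrt{2\mathcal V_k/\mu},\qquad X_0=\{x\in X:\|x-p_0\|\le R_0\}.$$
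We use the domain shrinking scheme of [5, Section 3], with the method of Theorem 8 as its subroutine.

**The shrinking multi-stage algorithm**

0) Given $\epsilon\in(0,\mathcal V_0)$ and $\Lambda\in(0,1)$, set $K=\lceil\log(\mathcal V_0/\epsilon)\rceil$.

1) For $k=1,\dots,K$, use Theorem 8 to compute a $(\mathcal V_k,\Lambda/K)$-solution $p_k$ of the problem of minimizing $\Psi$ over
$$X_k:=\{x\in X_0:\|x-p_{k-1}\|\le R_{k-1}\}.$$

**Theorem 9** *Assume A1, (3.2) and $\|g(x)\|\le\Gamma$ on $X_0$, with $\sigma$, $\mu$, $\mathcal V_0$ and $\Gamma$ known. Let*
$$S=\frac{\sigma^2}{\mu\epsilon},\qquad\mathcal L=\log\Big(2+n+S+\frac{\Gamma^2}{\mu\epsilon}+\frac K\Lambda\Big).$$
*Then $p_K$ is an $(\epsilon,\Lambda)$-solution of (1.1), and the number of calls to the $\mathcal{SO}$ is at most*
$$\mathcal O(1)\,\mathcal L^{14}\left[\frac{\sigma^2}{\mu\epsilon}+n\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{2/5}+n\Big\lceil\log\frac{\mathcal V_0}\epsilon\Big\rceil\right].\tag{3.3}$$

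*Proof.* Each $X_k$ is compact and convex and contains $p_{k-1}$, so every stage is well defined. By (3.2) we have $x^*\in X_0$, and $x^*\in X_k$ whenever $\Delta(p_{k-1})\le\mathcal V_{k-1}$. In that case $\Delta(p_k)\le\mathcal V_k$ with conditional probability at least $1-\Lambda/K$. A union bound shows that $\Delta(p_K)\le\mathcal V_K\le\epsilon$ with probability at least $1-\Lambda$.

The diameter of $X_k$ is at most $2R_{k-1}=4\sqrt{\mathcal V_k/\mu}$, and $\mathcal V_K>\epsilon/2$. So the parameters of Theorem 8 at stage $k$ satisfy
$$S_k=\frac{16\sigma^2}{\mu\mathcal V_k}\le32\cdot2^{k-K}S,\qquad\frac{2\Gamma R_{k-1}}{\mathcal V_k}\le\frac{6\Gamma}{\sqrt{\mu\epsilon}}.$$
When we sum (3.1) over the stages, the terms $S_k$ and $nS_k^{2/5}$ form geometric series. This gives (3.3). ∎

We make two remarks on Theorem 9. First, the constants $L$ and $M$ affect (3.3) only through $\log\Gamma$. For example, let $X=\mathbb R^n$ and $\mathcal X=0$, and assume (1.2). For $x\in X_0$ with $g(x)\ne0$, the point $z=x+2R_0\,g(x)/\|g(x)\|$ lies within distance $4R_0$ of $x^*$. Hence
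$$2R_0\|g(x)\|\le\Delta(z)\le8LR_0^2+4MR_0,$$
and one may take $\Gamma=4LR_0+2M$.

Second, the middle term of (3.3) is at most the first exactly when $S\ge n^{5/3}$ or $S=0$. For $S\ge n^{5/3}$, the bound therefore matches the classical lower bound of order $S$ up to logarithmic factors. No light-tail or isotropy assumption is needed for this.

## 4 Concluding remarks

The results concern oracle complexity in the Euclidean norm. Each iteration solves the explicit convex–concave quadratic problem (2.6), which requires no oracle calls but is much more expensive than an SA step. The constants and the powers of the logarithms are large, and we have not tried to optimize them or to test the method numerically. For $1\ll S\ll n^{5/3}$, the bound (1.5) improves polynomially on (1.4), but we have not determined the optimal complexity in that range.
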